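# Sharp Testable Implications of General Incentive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive random utility model of selection among $J$ treatments, with a general outcome and a discrete instrument that may shift the appeal of every treatment. We determine when this model can be tested sharply by comparing a bounded number of instrument values at a time. For every path-connected set of feasible incentives, exactly one of two things happens. If the incentives cannot induce a Condorcet cycle in anyone's rankings, then every design drawn from the set has sharp testable implications in closed form, and comparisons of $J$ instrument values suffice. This class contains encouragement designs, ordered monotonicity, nested vouchers, discouragement designs, and distance instruments on trees. Otherwise, no finite number of instrument values suffices, even with a binary outcome. When two vouchers can be combined, the sharp inequalities also require exponentially large coefficients. We further obtain sharp bounds on substitution patterns and extend the impossibility result to unknown incentives.

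## 1 Introduction

With a binary treatment, the monotonicity assumption of Imbens and Angrist (1994) is equivalent to an additive random utility model (Vytlacil, 2002). Its testable content lies entirely in comparisons of two instrument values (Balke and Pearl, 1997; Kitagawa, 2015). With several treatments, the additive random utility model remains the standard description of selection (Heckman, Urzua and Vytlacil, 2008; Lee and Salanié, 2026), but its sharp testable implications are known in closed form only in special cases. Bai, Huang and Tabord-Meehan (2026) solve one such case, the encouragement design, in which each instrument value favors at most one choice. Their argument turns on a "base state" that favors no choice and that need not be observed.

This paper shows that a suitable notion of base state decides the general problem. We represent each instrument value, or *arm*, by the vector of incentives it gives to the $J$ choices. Given three arms, take the median of the relative incentive for each pair of choices. If a single incentive vector generates all these medians, we call it the base state of the three arms. Our *median condition* requires every three arms to have a base state. Equivalently, no individual's rankings under three arms form a Condorcet cycle.

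The main result has two halves. First, under the median condition, two explicit families of inequalities are sharp for every outcome space, and it is enough to compare $J$ arms at a time. Second, suppose a path-connected set of feasible incentives violates the condition. Then for every $K$ there are a design in that set and a distribution with a binary outcome that refutes the model, although every $K$ arms are consistent with it. The number of arms that a sharp test must compare is therefore either at most $J$ or unbounded.

To illustrate, suppose each arm offers a voucher, in any amount, for one bundle of programs from a given list. The number is at most $J$ if the bundles are pairwise disjoint or their complements are pairwise disjoint. It is unbounded for every other list.

The closest earlier results are those of Bai et al. (2026) and Kaido and Ponomarev (2026). The latter derive inequalities from collections of mutually exclusive events and show that they are sharp under a regularity condition on an associated graph. That condition covers encouragement designs, ordered monotonicity, and binary instruments; on the last case, see also Kwon and Roth (2026) and Miranda (2026). Our positive result includes designs for which those inequalities are not sharp. Our negative result applies to every family of conditions that compare a bounded number of arms, whatever their form. With finite outcomes, any given design can still be described implicitly by a linear program, as in Kitamura and Stoye (2018).

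We borrow several tools. The link between medians, trees and Condorcet domains is familiar in social choice (Demange, 2012; Clearwater, Puppe and Slinko, 2014; Puppe and Slinko, 2019). We use the tree theorem of Buneman (1971), the description of pairwise countermonotonic variables in Dall'Aglio (1972), and the gluing of distributions along a tree (Vorob'ev, 1962). Our coupling extends the layer-by-layer construction of Bai et al. (2026). Fill and Machida (2001) study a related question, namely when stochastically ordered distributions on a poset can be coupled monotonically.

Section 2 presents the model and examples. Section 3 states the main results and outlines the construction. Section 4 treats substitution patterns and unknown incentives. The proofs are in Appendix A.

## 2 Setup and Notation

There are $J\ge 2$ choices $0,\dots,J-1$, with potential outcomes $Y_0,\dots,Y_{J-1}$ in a Borel subset $\mathcal Y$ of a Euclidean space. Let $\mathcal V$ denote $\mathbf R^J$ with vectors that differ by a constant identified. For $v\in\mathcal V$, we call $v_k-v_j$ a *relative incentive*. An individual with tastes $\epsilon\in\mathbf R^J$ who faces $v$ chooses
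$$D_v=\operatorname*{argmax}_{0\le j\le J-1}\,(v_j+\epsilon_j).$$
A *design* is a finite set $\mathcal Z\subset\mathcal V$ of at least two arms. The instrument $Z$ has support $\mathcal Z$, and we observe $Z$, $D=D_Z$ and $Y=Y_D$. Instrument values with identical incentives must have identical conditional distributions, so we merge them.

**Assumption 2.1.** $(Y_0,\dots,Y_{J-1},\epsilon)$ is independent of $Z$, and $\epsilon$ is absolutely continuous.

Let $P$ be the distribution of $(Y,D,Z)$ and $Q$ that of $(Y_0,\dots,Y_{J-1},\epsilon)$. We say that $P$ is *consistent on* $A\subseteq\mathcal Z$ if some $Q$ with absolutely continuous $\epsilon$ satisfies
$$Q\{Y_j\in B,\,D_z=j\}=P\{Y\in B,\,D=j\mid Z=z\}$$
for all $z\in A$, all $j$ and all Borel sets $B$. When $A=\mathcal Z$, we say that $P$ is *consistent* and that $Q$ *rationalizes* $P$. Let $p_j(\cdot\mid z)$ be the density of the right-hand side with respect to $\nu$, the marginal distribution of $Y$.

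A point $v\in\mathcal V$ is the *base state* of $z,z',z''\in\mathcal V$ if
$$v_k-v_j=\operatorname{median}\{z_k-z_j,\ z'_k-z'_j,\ z''_k-z''_j\}\quad\text{for all }j,k.$$
A subset of $\mathcal V$ satisfies the **median condition** if every three of its points have a base state. The base state need not belong to the subset.

**Remark 2.1.** A base state exists if and only if the medians of $z_j-z_k$, $z_k-z_\ell$ and $z_\ell-z_j$ sum to zero for all $j,k,\ell$. The sum is positive exactly when, for some $\epsilon$, majorities of the three arms rank $j$ above $k$, $k$ above $\ell$, and $\ell$ above $j$. A negative sum gives the reverse cycle. Thus the median condition rules out Condorcet cycles and nothing else. It always holds when $J=2$. ∎

In the examples, $e_j$ is the $j$th unit vector and $\alpha,\beta,\beta_j>0$.

**Example 2.1 (Encouragement).** Each arm is $\beta_je_j$ for a different $j$, or is $0$. Any three distinct arms have base state $0$. This is the model of Bai et al. (2026); see their Appendix C. ∎

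**Example 2.2 (Ordered choices).** Arm $s$ has incentives $z_j=sj$. The base state of three arms is the middle one. The possible choice patterns are those nondecreasing in $s$, as in Angrist and Imbens (1995). ∎

**Example 2.3 (Discouragement).** Let $J\ge3$. Arm $j$ is $-\beta_je_j$, a fee or waiting period for program $j$. Any three distinct arms have base state $0$. ∎

**Example 2.4 (Nested vouchers and distances).** Programs $0,1$ form one sector and programs $2,3$ another. Arm $j$ pays $\alpha$ for any program in the sector of $j$ and a further $\beta$ for $j$ itself. There are two unobserved base states, $\alpha(e_0+e_1)$ and $\alpha(e_2+e_3)$.

More generally, place the programs and the arms anywhere on a tree-shaped network, and let $z_j$ be minus the distance from the arm to program $j$. The junction of three arms is then their base state. ∎

**Example 2.5 (Overlapping vouchers).** With $J\ge 3$, the arms $0$, $e_2$ and $e_1+e_2$ have no base state. The medians of $z_1-z_0$ and $z_2-z_1$ are $0$, while that of $z_2-z_0$ is $1$. These arms occur in factorial designs and in experiments that compare a restricted voucher with a broader one. ∎

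## 3 Main Results

### 3.1 Sharp Testable Implications

Write $z\preceq_j v$ if $v_j-z_j\ge v_k-z_k$ for all $k$, so that no choice gains more than $j$ in the move from $z$ to $v$. For a possibly unobserved $v\in\mathcal V$, consider the inequalities
$$\sum_{j}\int\max_{z\in\mathcal Z:\ z\preceq_j v}p_j(y\mid z)\,d\nu(y)\le1, \tag{1}$$
$$\sum_{j}\int\min_{z\in\mathcal Z:\ v\preceq_j z}p_j(y\mid z)\,d\nu(y)\ge1. \tag{2}$$
An empty maximum is $0$ and an empty minimum is $+\infty$. The $j$th terms in (1) and (2) are lower and upper bounds on the share of people who would choose $j$ at $v$.

**Theorem 3.1.** *Let $\mathcal Z$ be a design and $\mathcal Y$ any outcome space.*

*(a) If $P$ is consistent, then (1) and (2) hold for every $v\in\mathcal V$.*

*(b) Suppose $\mathcal Z$ satisfies the median condition. If (1) and (2) hold on the set $\mathcal V^*$ constructed in Section 3.2, then $P$ is consistent. This set depends only on $\mathcal Z$ and has fewer than $2J|\mathcal Z|$ points.*

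*(c) Under the same condition, $P$ is consistent whenever it is consistent on every set of at most $J$ arms.*

An integrated maximum or minimum of densities is a supremum or infimum over partitions of $\mathcal Y$. Hence (1) and (2) are collections of moment inequalities with coefficients in $\{0,1\}$.

**Example 3.1.** In Example 2.1, (1) at $v=0$ and at the arms gives Theorem 4.1 of Bai et al. (2026). In Example 2.2, the sharp conditions are, for all $c$ and $s$,
$$P\{D<c\mid Z=s+1\}+\int\max\{p_c(y\mid s),p_c(y\mid s+1)\}\,d\nu(y)+P\{D>c\mid Z=s\}\le1.$$
This case is also covered by Kaido and Ponomarev (2026). ∎

**Example 3.2.** For the four nested vouchers in Example 2.4, the sharp conditions are $p_j(\cdot\mid z)\le p_j(\cdot\mid j)$ for all $j,z$, the inequality
$$\int\Big(\max_{z\ne0}p_0(y\mid z)+\max_{z\ne1}p_1(y\mid z)+\max_{z\in\{0,1\}}p_2(y\mid z)+\max_{z\in\{0,1\}}p_3(y\mid z)\Big)d\nu(y)\le1,$$
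and its counterpart with the sectors exchanged. ∎

**Example 3.3.** In Example 2.3, the sharp conditions are $p_j(\cdot\mid j)\le p_j(\cdot\mid z)$ for all $j,z$, together with
$$\sum_j\int\min_{z\ne j}p_j(y\mid z)\,d\nu(y)\ge1.$$
Take $J=3$, a constant outcome, and $D=Z+1 \pmod 3$. The last inequality fails. Yet any two of the three observed choices can be made by the same individual, so every inequality based on mutually exclusive events holds. ∎

### 3.2 Constructive Proof of Sharpness

The construction rests on two facts about the geometry of the design. Call a finite tree, whose nodes are distinct points of $\mathcal V$, *single-crossing* if every relative incentive is weakly monotone along every path.

**Lemma 3.1.** *A design that satisfies the median condition is contained in the node set of a single-crossing tree in which every node outside $\mathcal Z$ has degree at least three.*

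Cut this tree at the arms. We call the pieces *blocks*. The leaves of a block are arms, and its other nodes are unobserved.

Let $f^1,\dots,f^m$ be the differences between the neighbors of an unobserved node and the node itself. The node is *upward* if the sets $\{j:f^i_j>\min f^i\}$ are pairwise disjoint, as in an encouragement design. It is *downward* if the sets $\{j:f^i_j<\max f^i\}$ are pairwise disjoint, as in a discouragement design.

**Lemma 3.2.** *In each block, the unobserved nodes are either all upward or all downward.*

We label the blocks accordingly, and count a block consisting of a single edge as upward. For an edge from $v$ to $v+f$, insert the points $v+\min(f,c)$ in an upward block and the points $v+\max(f,c)$ in a downward block. Here $c$ runs over the entries of $f$ and the operations are coordinatewise. Let $\mathcal V^*$ be the node set of the resulting *refined tree*. Each of its edges raises one set of choices by a common amount.

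The rest of the proof has three parts. Inequalities (1) and (2) let us assign a distribution of $(Y,D)$ to each unobserved node, so that along every edge the densities of the raised choices increase and the others decrease. We then couple these distributions so that people switch only toward a raised choice. Finally, single crossing ensures that nobody returns to a choice they have left, which makes potential outcomes well defined. It also ensures that every resulting choice pattern maximizes an additive utility.

**Remark 3.1.** The tree, and the sets raised along its edges, depend only on how each relative incentive orders the arms. The sizes of the incentives need not be known. ∎

### 3.3 Necessity of the Median Condition

Let $\Gamma\subseteq\mathcal V$ be a set of feasible incentives. Its *order* is the smallest $K\ge2$ with the following property: for every design in $\Gamma$ and every outcome space, any $P$ that is consistent on all sets of at most $K$ arms is consistent. The order is infinite if there is no such $K$. An *arc* is an injective continuous path.

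**Theorem 3.2.** *For a path-connected set $\Gamma\subseteq\mathcal V$, the following are equivalent:*

*(a) $\Gamma$ has finite order.*

*(b) $\Gamma$ has order at most $J$.*

*(c) Inequalities (1) and (2) are sharp for every design in $\Gamma$ and every outcome space.*

*(d) $\Gamma$ satisfies the median condition.*

*(e) Every relative incentive is weakly monotone along every arc in $\Gamma$.*

*If these fail, then for every $K$ there are a design in $\Gamma$ and an inconsistent $P$ with $\mathcal Y=\{0,1\}$ that is consistent on every set of at most $K$ arms.*

The bound in (b) is attained. For the arms $e_0,\dots,e_{J-1}$ with $J\geq3$, let $D=Z+1\pmod J$ with probability $1/(J-1)$ and $D=Z$ otherwise. Every $J-1$ arms are consistent, but (1) fails at $v=0$.

The last assertion of the theorem concerns some designs in $\Gamma$. A particular design that violates the median condition may still have simple implications. However, no test of bounded order remains sharp over all designs that add arms along paths connecting its arms.

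**Corollary 3.1.** *Let $\mathcal B$ be a family of nonempty proper subsets of the choices, and let $\Gamma=\{t\mathbf 1_S:S\in\mathcal B,\ 0\le t\le1\}$. Then $\Gamma$ has finite order if and only if the sets in $\mathcal B$ are pairwise disjoint or their complements are pairwise disjoint.*

When vouchers can be combined, allowing long inequalities does not restore small coefficients, even without an outcome.

**Theorem 3.3.** *Let $J\ge3$ and suppose $\Gamma$ contains $\{se_1+te_2:0\le s,t\le\beta\}$. For every $N\ge1$ there are a design in $\Gamma$ with $6N+13$ arms and an inconsistent distribution of $(D,Z)$ with the following property. If it violates an inequality*
$$\sum_{j,z}c_{jz}P\{D=j\mid Z=z\}\le c_0$$
*that is implied by the model and has integer coefficients $c_{jz}$, then $\sum_{j,z}|c_{jz}|\ge2^N$.*

## 4 Extensions

### 4.1 Sharp Bounds on Substitution Patterns

For arms $z,z'$, let $[z,z']$ be the set of arms at which every relative incentive lies weakly between its values at $z$ and $z'$.

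**Theorem 4.1.** *Suppose $\mathcal Z$ satisfies the median condition, all its blocks are upward, and $P$ is consistent. Then for all $j,z,z'$ and all Borel sets $B$,*
$$\min_Q\,Q\{Y_j\in B,\ D_z=j,\ D_{z'}\ne j\}=\int_B\Big(p_j(y\mid z)-\min_{z''\in[z,z']}p_j(y\mid z'')\Big)d\nu(y),$$
*where $Q$ ranges over the rationalizations of $P$. One rationalization attains all these minima at once.*

The theorem covers Examples 2.1, 2.2 and the nested vouchers of Example 2.4. It also covers every design that contains the base states of all its triples. For encouragement designs it reduces to Theorem 4.2 of Bai et al. (2026). In general, arms between $z$ and $z'$ can raise the bound.

### 4.2 Unknown Incentives

Suppose now that the researcher does not know the incentive vector attached to each instrument value. With two choices, comparisons of pairs still suffice, because the propensity score orders the instrument values. With three choices, no bounded number suffices.

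**Theorem 4.2.** *Let $J\ge3$. For every $K$ there is a distribution $P$, with a finite instrument and four outcome values, that has both of the following properties. For one assignment of incentive vectors, $P$ is consistent on every set of at most $K$ instrument values. For no assignment is $P$ consistent.*

## Appendix A: Proofs of Main Results

We often specify a population with finitely many values of $\epsilon$, each with a strictly best choice at every relevant point. Adding small independent uniform noise makes $\epsilon$ absolutely continuous without changing any choice.

### A.1 Proof of Lemma 3.1

A *split* is a partition of $\mathcal Z$ into two nonempty sets. Two splits are *compatible* if some side of one is disjoint from some side of the other. We use the following theorem of Buneman (1971); see Semple and Steel (2003, Theorem 3.1.4).

> For any family of pairwise compatible splits, there are a tree and a map from $\mathcal Z$ to its nodes, with image containing every node of degree at most two, such that the splits obtained by deleting single edges are exactly the given ones.

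Consider all splits with a side of the form $\{z:z_k-z_j>c\}$. Suppose two are incompatible. Then there are arms $z^1,\dots,z^4$ such that one relative incentive strictly separates $z^1,z^2$ from $z^3,z^4$, and another strictly separates $z^1,z^3$ from $z^2,z^4$.

Let $m^i\in\mathbf R^J$ represent the base state of the three arms other than $z^i$, and put $\xi_j=(m^1_j,\dots,m^4_j)$. Among four numbers, omitting either of the two smallest leaves the same median, and so does omitting either of the two largest. Hence each $\xi_k-\xi_j$ is a constant plus a multiple of one of
$$h^1=(1,1,-1,-1),\qquad h^2=(1,-1,1,-1),\qquad h^3=(1,-1,-1,1).$$
So any two of the points $(\xi_j\cdot h^1,\xi_j\cdot h^2,\xi_j\cdot h^3)$ differ in at most one coordinate. By the first separation, two of them differ in the first coordinate. Every other point differs from one of these two in the first coordinate, so all the points have the same second coordinate. This contradicts the second separation.

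Buneman's theorem therefore gives a tree. Distinct arms occupy distinct nodes, because some split separates them. At each remaining node, pick arms in three different branches and assign their base state to the node. The node lies on the same side of any edge as at least two of its three arms.

It follows that, for all $j,k,c$, the set of nodes with $v_k-v_j>c$ is empty, is everything, or is one side of an edge. Along a path, $v_k-v_j$ thus crosses each level at most once, so it is monotone. Every edge arises from some $(j,k,c)$, so the nodes are distinct points. ∎

### A.2 Proof of Lemma 3.2

Call $f,g\in\mathbf R^J$ *opposed* if both are nonconstant and $(f_j-f_k)(g_j-g_k)\le0$ for all $j,k$. If $v'$ and $v''$ lie in different branches at $v$, single crossing makes $v'-v$ and $v''-v$ opposed.

Call an opposed pair *upward* if $f$ and $g$ have a common minimizer. Comparison with that minimizer shows that $\{f>\min f\}$ and $\{g>\min g\}$ are disjoint. Call the pair *downward* if there is a common maximizer, with the symmetric consequence. No pair is both.

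We first show that, among pairwise opposed $f,g,h$, all pairs are upward or all are downward. This is the finite form of the result of Dall'Aglio (1972). Among the maximizers of $f$, choose $a$ with the smallest value of $g$. Then $a$ minimizes $g$. Likewise, choose $b$ that minimizes $f$ and maximizes $g$. Since $f_a>f_b$ and $g_a<g_b$, we have $h_a=h_b$.

If $h_c>h_a$, then $f_c\le f_b$ and $g_c\le g_a$, so $c$ minimizes both $f$ and $g$. If $h_c<h_a$, then $c$ maximizes both. Since $h$ is nonconstant, exactly one of these cases occurs for some $c$. In the first case $a$ and $b$ minimize $h$, and all three pairs are upward. The second case is symmetric. Every unobserved node is therefore upward or downward. We have also shown:

> $(*)$ If $(f,g)$ is upward, then a single coordinate $b$ minimizes every $h$ that is opposed to both.

Now let $v$ be upward and let $v'$ be an unobserved neighbor. Take $f,g$ from two branches at $v$ that do not contain $v'$, and let $b$ be as in $(*)$. Let $v''\ne v$ be a neighbor of $v'$.

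If $b$ did not minimize $v''-v'$, some relative incentive $z_k-z_b$ would fall strictly from $v'$ to $v''$. By single crossing it would also fall strictly from $v$ to $v''$, contradicting $(*)$ for $h=v''-v$. Thus two of the differences at $v'$ share the minimizer $b$, and $v'$ is upward. The unobserved nodes of a block form a connected set, which completes the proof. ∎

### A.3 Proof of Theorem 3.1

If $z\preceq_jv$, then $D_z=j$ implies $D_v=j$ almost surely. The measure $Q\{Y_j\in\cdot\,,D_v=j\}$ therefore dominates $p_j(\cdot\mid z)\,d\nu$ when $z\preceq_jv$. It is dominated by $p_j(\cdot\mid z)\,d\nu$ when $v\preceq_jz$. The total masses of these measures sum to one over $j$, which gives (a).

We prove (b) and (c) together.

**Step 1: the refined tree.** Consider an edge from $v$ to $v+f$ in an upward block. Let $c_0<\dots<c_m$ be the distinct entries of $f$. The $i$th step of the subdivision raises the set $S_i=\{j:f_j\ge c_i\}$ by $c_i-c_{i-1}$. Subdividing from the other end gives the same points of $\mathcal V$. Along the subdivision, each relative incentive moves monotonically between its end values. Downward blocks are the mirror image, so the refined tree is single-crossing.

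The original tree has at most $2|\mathcal Z|-3$ edges, and each is cut into at most $J-1$ steps. Hence $|\mathcal V^*|<2J|\mathcal Z|$.

For adjacent nodes $v,v'$ of the refined tree, exactly one of $v\preceq_jv'$ and $v'\preceq_jv$ holds. In the first case, draw a *$j$-arrow* from $v$ to $v'$. We claim:
$$\text{within an upward block, every node has at most one outgoing $j$-arrow.} \tag{3}$$
At an inserted node this holds because $S_{i+1}\subseteq S_i$. At a branching node it is the definition of upward, since $S_1=\{f>\min f\}$. In a downward block, (3) holds for incoming arrows.

Every leaf of an upward block receives a $j$-arrow for some $j$. Two leaves cannot do so for the same $j$, since the path between them would violate (3). Hence a block has at most $J$ leaves, and the same holds for downward blocks.

Under the hypothesis of either (b) or (c), inequalities (1) and (2) hold at every node of a block, with $\mathcal Z$ replaced by the leaves of that block. For (b), this is because deleting arms weakens both inequalities. For (c), it follows from (a).

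**Step 2: distributions at unobserved nodes.** We construct nonnegative functions $q_j(\cdot\mid v)$ for $v\in\mathcal V^*$ with three properties:

- They equal $p_j(\cdot\mid v)$ when $v$ is an arm.
- Their mass $\sum_j\int q_j(y\mid v)\,d\nu(y)$ is one at every node.
- Each $q_j$ is nondecreasing along $j$-arrows.

Blocks meet only at arms, so we treat them separately. We suppress the argument $y$.

In an upward block, let $\underline q_j(v)$ be the maximum of $p_j(z)$ over the leaves $z$ from which a path of $j$-arrows, possibly of length zero, leads to $v$. Such a leaf exists, because by (3) every interior node has an incoming $j$-arrow. Then $\underline q_j$ is nondecreasing along $j$-arrows. Since $\preceq_j$ is transitive, (1) shows that $\underline q(v)$ has mass at most one. At a leaf we have $\underline q\ge p$, so $\underline q=p$ almost everywhere.

Root the block at a leaf and set $q=\underline q$ there. Suppose $q(v')$ has been defined, and let $v$ be a child of $v'$. Let $S$ be the set of $j$ whose arrow points from $v$ to $v'$. For $\theta\in[0,1]$, put
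$$q_j(v)=\begin{cases}(1-\theta)\,\underline q_j(v)+\theta\,q_j(v'),&j\in S,\\ \underline q_j(v),&j\notin S.\end{cases}$$
By induction, $q(v')\ge\underline q(v')$, with equality in coordinate $j$ unless the $j$-arrow points from $v'$ to its parent.

For $j\in S$ we have $\underline q_j(v)\le\underline q_j(v')\le q_j(v')$, and hence $\underline q_j(v)\le q_j(v)\le q_j(v')$. For $j\notin S$, the only outgoing $j$-arrow at $v'$ points to $v$, by (3). Hence $q_j(v')=\underline q_j(v')\le q_j(v)$. So monotonicity holds on this edge for every $\theta$.

At $\theta=0$ the mass of $q(v)$ is at most one. At $\theta=1$ we have $q(v)\ge q(v')$, so the mass is at least one. Choose $\theta$ to make it equal to one, taking $\theta=0$ when $v$ is a leaf.

In a downward block, start instead from the minimum of $p_j(z)$ over the leaves reachable from $v$ by $j$-arrows. By (2), the resulting mass is at least one. The same recursion applies with all arrows and inequalities reversed. It takes only convex combinations, so it preserves nonnegativity.

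Finally, set all densities to zero on a common null set, so that these finitely many relations hold for every $y$.

**Step 3: coupling.** Let
$$R_v=\{(j,y,t):0<t\le q_j(y\mid v)\}.$$
This set has measure one under the product of counting measure, $\nu$ and Lebesgue measure. Root the whole refined tree, and at the root $v$ draw $X_v$ uniformly from $R_v$. For a child $v$ of $v'$, set $X_v=X_{v'}$ if $X_{v'}\in R_v$. Otherwise draw $X_v$ uniformly from $R_v\setminus R_{v'}$. By induction, each $X_v$ is uniform on $R_v$.

Let $r(v)$ be the first coordinate of $X_v$. Suppose a new draw occurs, with $r(v')=j$ and $r(v)=k$. In the move from $v'$ to $v$, $q_j$ falls strictly at some $y$ and $q_k$ rises strictly at some $y$. By Step 2, this move raises $k$ and does not raise $j$. Thus, on every edge, either $X_v=X_{v'}$ or
$$v_k-v_j>v'_k-v'_j,\qquad j=r(v'),\ k=r(v). \tag{4}$$
Condition (4) is symmetric in the two ends of the edge.

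**Step 4: outcomes and tastes.** Take any path, and let $f$ be its last node minus its first. By (4) and single crossing, each switch from $j$ to $k$ along the path satisfies $f_k>f_j$. No choice can therefore recur after it has been left.

So $\{v:r(v)=j\}$ is connected, and $X_v$ is constant on this set. Define $Y_j$ as the second coordinate of that constant value. If the set is empty, let $Y_j$ be a fixed point of $\mathcal Y$.

Contracting these connected sets gives a tree whose nodes are the choices used by $r$. We can therefore choose $\epsilon$ so that, for each edge as in (4), $\epsilon_j-\epsilon_k$ is the average of the two sides of (4). By single crossing, $j$ is strictly preferred to $k$ at every node on the $v'$ side of that edge. Likewise, $k$ is strictly preferred to $j$ at every node on the other side.

Chaining these comparisons along the contracted tree shows that, at every node $v$, the choice $r(v)$ is strictly preferred to every other used choice. Give the unused choices sufficiently negative tastes. Then $D_v=r(v)$ for all $v\in\mathcal V^*$, and $\epsilon$ can be taken to be a function of the finitely many patterns $r$. After adding small noise to $\epsilon$, we obtain a distribution $Q^*$ with
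$$Q^*\{Y_j\in B,D_z=j\}=\int_Bp_j(y\mid z)\,d\nu(y)$$
for every arm $z$. ∎

### A.4 Proof of Theorem 3.2

Any two distinct points of a path-connected subset of $\mathcal V$ are joined by an arc in that subset.

Suppose (e) holds. Given three distinct points, join the first two by an arc. Follow an arc from the third point until it first meets that arc, at $v$. Then $v$ lies on an arc between any two of the three points. By (e), each relative incentive at $v$ is the median of its three values, which gives (d).

By Theorem 3.1, (d) implies (b) and (c), and (b) implies (a).

It remains to show that the failure of (e) implies the last assertion of the theorem. That assertion clearly contradicts (a). It also contradicts (c): with a binary outcome, a violation of (1) or (2) is witnessed by at most $2J$ arms, one for each pair $(j,y)$.

**Two families of arms.** Suppose (e) fails on an arc $\gamma$. After relabeling the choices, $x(v)=v_1-v_0$ exceeds some level $c$ at a point $\gamma(s_0)$, and is below $c$ at an earlier point and at a later point. Let $s<s_0<s'$ be the parameters nearest to $s_0$ at which $x=c$.

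Since $\gamma(s)\ne\gamma(s')$, there is a third choice, labeled $2$, for which $u(v)=v_2-v_0$ differs at these two points. Put $w(v)=v_1-v_2$, so that $x=u+w$.

For $t$ slightly above $c$, move from each of $s$ and $s'$ toward $s_0$, and stop the first time that $x=t$. The two stopping points are left-continuous in $t$. They converge to $\gamma(s)$ and $\gamma(s')$ as $t\downarrow c$. We thus obtain an open interval $I$, a number $\bar u$, and left-continuous maps $L,H:I\to\Gamma$ such that
$$x(L(t))=x(H(t))=t,\qquad u(L(t))<\bar u-|I|,\qquad u(H(t))>\bar u+|I|. \tag{5}$$
We call $L(t)$ a *low* arm and $H(t)$ a *high* arm.

Two points $v,v'$ are *comparable* if $(u(v)-u(v'))(w(v)-w(v'))\le0$. One of them is then weakly more favorable to choice $2$ against both $0$ and $1$. At least one of the following cases holds.

*Case 1.* For some $t^*\in I$, the point $H(t)$ is comparable with $H(t^*)$ for all $t$ in a nondegenerate closed subinterval of $I$ that excludes $t^*$.

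*Case 2.* Both $u\circ H$ and $w\circ H$ are continuous and strictly increasing on $I$.

To see this, suppose first that the product in the definition is negative for some two high arms. Then left-continuity gives Case 1. Otherwise both functions are nondecreasing, and they are continuous because their sum is $t$. If either is constant on an interval, we are again in Case 1. If neither is, we are in Case 2.

In both constructions below, only choices $0,1,2$ are ever taken. Write $\tau=\epsilon_0-\epsilon_1$, so that $1$ is preferred to $0$ at $v$ exactly when $\tau<x(v)$.

**Case 1.** Fix $N\ge4$ and let $M=2N-2$. For notation only, measure $t$ and $\tau$ on an affine scale in which the subinterval is $[0,N]$. The design consists of the high arms $H(t^*),H(0),H(1),\dots,H(N)$ and the low arms $L(\tfrac12),L(\tfrac32),\dots,L(N-\tfrac12)$.

For $1\le i\le N$, let $(a_i,b_i)$ run periodically through $(0,0),(0,1),(1,1),(1,0)$. Consecutive pairs agree in one coordinate, and pairs two apart differ in both. For $y\in\{0,1\}$, define $M\cdot P\{Y=y,D=j\mid Z\}$ by the table below.

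| Arm | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|
| $L(t)$ | $N-\tfrac12-t$ | $t-\tfrac12$ | $0$ |
| $H(t)$ | $\#\{i>t:a_i=y\}$ | $\#\{i\le t:b_i=y\}$ | $(N-2)\,\mathbf 1\{y=0\}$ |

*The distribution is inconsistent.* Suppose $Q$ rationalizes it. Let $C_i=\{|\tau-i|<\tfrac12\}$ for $1\le i\le N-1$. Taking differences across the low arms shows that these events cover almost everyone, and that
$$Q(C_i\cap\{Y_0=y\})=Q(C_i\cap\{Y_1=y\})=1/M. \tag{6}$$

By comparability, each event $\{D_{H(t)}=2\}$ is nested with $\{D_{H(t^*)}=2\}$ up to a null set. These events have equal probabilities, so they coincide almost surely. Let $E$ be their common complement. Then $Q(E)=N/M$.

On $E$, the choice at $H(t)$ is $1$ if $\tau<t$ and $0$ otherwise. Taking differences across the high arms shows that $(Y_0,Y_1)=(a_i,b_i)$ almost surely on $E\cap\{i-1<\tau<i\}$.

On $E\cap C_i$, the pair $(Y_0,Y_1)$ is therefore $(a_i,b_i)$ or $(a_{i+1},b_{i+1})$. One of $Y_0,Y_1$ is thus constant on this event, and (6) gives $Q(E\cap C_i)\le1/M$. Summing over $i$ yields $Q(E)\le(N-1)/M$, a contradiction.

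*It is consistent once any arm $H(m)$ with $2\le m\le N-1$ is removed.* We use $M$ equally likely individuals. The first $N$ never choose $2$. Individual $i$ has $(Y_0,Y_1)=(a_i,b_i)$ and threshold
$$\tau_i=\begin{cases}i-\tfrac14,&i\le m,\\ m-\tfrac34,&i=m+1,\\ i-\tfrac34,&i\ge m+2.\end{cases}$$
At every remaining high arm $H(t)$, individual $i$ chooses $1$ exactly when $i\le t$, as the table requires.

The cell $C_{m-1}$ contains individuals $m-1$ and $m+1$, whose outcomes differ in both coordinates. Each of the other $N-2$ cells contains exactly one individual. To each of these cells add a second individual with the same $\tau$, the opposite values of $Y_0$ and $Y_1$, $Y_2=0$, and $\epsilon_0-\epsilon_2=\bar u$. By (5), the added individuals choose $2$ at every high arm and at no low arm. Now (6) holds, so the low arms are matched as well.

Any set of at most $N-3$ arms omits some such $H(m)$. Taking $N\ge K+3$ completes Case 1.

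**Case 2.** We use a constant outcome. Choose $t_1<t_0<t_2$ in $I$, and let $u_0=u(H(t_1))$ and $w_0=w(H(t_2))$. Then $t_1<u_0+w_0<t_2$. For $h>0$, define
$$U=\frac{\epsilon_0-\epsilon_2-u_0}{h},\qquad W=\frac{\epsilon_2-\epsilon_1-w_0}{h},\qquad T=\frac{\tau-u_0-w_0}{h}=U+W.$$

Fix $N\ge1$. Let $G=\{0,1,2,4,\dots,2^N\}$, $M=4N$ and $\eta=1/(4M)$. The design consists of $H(t_0)$ and, for each number $g=a\pm\eta$ with $a\in G$, three further arms:

- the high arm with $u=u_0+hg$;
- the high arm with $w=w_0+hg$;
- the low arm with $x=u_0+w_0+hg$.

For small $h$ these $6N+13$ arms exist. Those of the first kind have $t<t_0$, and those of the second kind have $t>t_0$.

Consider a population that uses only choices $0,1,2$, in which everyone chooses $2$ at $H(t_0)$ and nobody chooses $2$ at a low arm. Choice $2$ beats $1$ at arms of the first kind and beats $0$ at arms of the second kind. So the three arms indexed by $g$ reveal exactly whether $U<g$, $W<g$ and $T<g$, respectively. For small $h$, every population with $U,W\in[0,2^N]$ and sufficiently negative tastes for the other choices is of this form.

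Start with $M$ equally likely individuals, with $(U,W)$ equal to
$$(0,0),\quad(2^i,0),\quad(0,2^i),\quad(2^i,2^i),\qquad0\le i\le N-1.$$
Keep the marginal distributions of $U$ and $W$. In the marginal distribution of $T$, move mass $1/M$ from $0$ to $1$. Let $P$ consist of the choice probabilities given by these three marginals, with everyone choosing $2$ at $H(t_0)$. All these probabilities are multiples of $1/M$.

*The distribution is inconsistent.* Any rationalization is a population of the form above. Each of $U,W,T$ then lies within $\eta$ of each point of $G$ with the prescribed probability. Hence
$$0=\mathbb E[T]-\mathbb E[U]-\mathbb E[W]\ge1/M-3\eta>0,$$
a contradiction.

*It is exponentially close to a consistent distribution.* In the starting population, for each $i$, add mass $2^{-i-1}/M$ to each of $(2^i,0)$ and $(0,2^i)$. Remove the same mass from each of $(0,0)$ and $(2^i,2^i)$. All masses remain positive, and the marginals of $U$ and $W$ do not change. Let $d_i$ be the unit mass at $2^i$ minus the unit mass at $0$. The marginal of $T$ changes by
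$$\frac1M\sum_{i=0}^{N-1}2^{-i-1}(2d_i-d_{i+1})=\frac1M\big(d_0-2^{-N}d_N\big).$$
This population has choice probabilities within $2^{-N}/M$ of those of $P$.

Now suppose $P$ violates a valid inequality with integer coefficients $c_{jz}$. The maximum of the left-hand side over consistent distributions is attained by a single choice pattern, so it is an integer. The value at $P$ exceeds this integer by at least $1/M$. Comparison with the nearby consistent distribution gives
$$\sum_{j,z}|c_{jz}|\ge2^N. \tag{7}$$

Finally, on any set of at most $K$ arms, the consistent choice probabilities form a polytope with $0/1$ vertices in dimension at most $JK$. There are finitely many such polytopes, and each is described by finitely many integer inequalities. For large $N$, none of these inequalities satisfies (7). So $P$ violates none of them and is consistent on every set of at most $K$ arms. ∎

### A.5 Proofs of Corollary 3.1 and Theorem 3.3

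In Corollary 3.1, $\Gamma$ is a union of segments that meet only at $0$. Condition (e) of Theorem 3.2 therefore holds exactly when the vectors $\mathbf 1_S$ are pairwise opposed. Two indicators are opposed if and only if the sets are disjoint or their complements are disjoint. With three or more sets, Section A.2 shows that the same alternative holds for all pairs. ∎

For Theorem 3.3, take $I=(0,\beta/8)$, $\bar u=\beta/4$, $L(t)=te_1$ and $H(t)=te_1+\tfrac12(\beta+t)e_2$. These satisfy (5) and Case 2, so (7) applies. ∎

### A.6 Proof of Theorem 4.1

If $j$ is best at both $z$ and $z'$, it is best at every $z''\in[z,z']$. Every rationalization therefore satisfies
$$Q\{Y_j\in B,\ D_z=D_{z'}=j\}\le\int_B\min_{z''\in[z,z']}p_j(y\mid z'')\,d\nu(y). \tag{8}$$

Consider $Q^*$ from Section A.3 and the path from $z$ to $z'$ in the refined tree. For adjacent nodes $v,v'$, in either order, $X_v\in R_{v'}$ implies $X_{v'}=X_v$. So $X$ is constant along the path whenever $X_z$ belongs to $R_v$ for every node $v$ on it. Under $Q^*$, the left-hand side of (8) is thus at least $\int_B\min_vq_j(y\mid v)\,d\nu(y)$, where $v$ runs over the path.

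Between consecutive arms, the path stays in one upward block. By (3), $q_j(y\mid\cdot)$ first rises weakly and then falls weakly on this stretch. The minimum over the path is therefore attained at an arm, and every arm on the path belongs to $[z,z']$. Hence $Q^*$ attains equality in (8) for all $j,z,z',B$. Subtracting from $\int_Bp_j(y\mid z)\,d\nu(y)$ gives the result. ∎

### A.7 Proof of Theorem 4.2

Use Case 1 of Section A.4 with $N\ge K+3$, $I=(-2,N+2)$, $t^*=-1$, $u(H(t))=2t+C$ and $u(L(t))=2t-C$. For large $C$, (5) holds with $\bar u=0$, and none of $x,u,w$ has ties among the arms. Call the resulting conditional distributions $P^0$.

Let $\mathcal P$ be the set of conditional distributions, with $\mathcal Y=\{0,1,2,3\}$, that are consistent with some assignment of incentives under which $x,u,w$ order the instrument values in this same way. Only finitely many sets of choice patterns can arise, so $\mathcal P$ is a finite union of polytopes and is closed. The proof that $P^0$ is inconsistent used only these three orders. Hence $P^0\notin\mathcal P$.

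Next generate $P^1$, under the same design, from three equally large groups, one for each pair $\{j,k\}\subset\{0,1,2\}$. Members of a group only ever choose $j$ or $k$, and $\epsilon_j-\epsilon_k$ has an everywhere positive density. Let $Y_j\in\{2,3\}$ record which of the two groups involving $j$ the individual belongs to. For each rival $k$ of $j$, one of the probabilities $P^1\{Y=y,D=j\mid Z=z\}$ is then a strictly increasing function of $z_j-z_k$.

For small $\theta>0$, the mixture $P=(1-\theta)P^0+\theta P^1$ lies outside $\mathcal P$. Under the given design it is consistent on every set of at most $K$ arms, because both components are.

Suppose some assignment of incentives makes $P$ consistent. Take two instrument values. Name the three choices $a,b,c$ in increasing order of their gain, under the given design, in the move from the first value to the second. Among the probabilities with $y\in\{2,3\}$, one falls strictly for each of $a$ and $b$, and one rises strictly for each of $b$ and $c$.

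Only these three choices are ever taken. Under the supposed assignment, a choice with the largest gain among them can have no falling probability. A choice with the smallest gain can have no rising one. So $c$ is the unique choice with the largest gain, and $a$ is the unique choice with the smallest.

The supposed assignment therefore induces the same three orders as the given design. This puts $P$ in $\mathcal P$, a contradiction. ∎
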